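# Joint *k*-anonymity of HyperLogLog sketches in hospital networks with shared patients

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Hospitals can answer a federated query with HyperLogLog (HLL) sketches, so that shared patients are counted once. The *k*-anonymity of these sketches has been analyzed for one hospital at a time. However, the central party holds all the sketches, and a patient ruled out at one hospital is ruled out at every other. We ask how much anonymity survives this comparison.

**Results:** Suppose that each patient attends at most $d$ of $H$ hospitals and matches the query independently with probability $r$, and that the attacker knows the random hash function and the patient lists. For $k\ge2$ and $H\ge 3d$, the worst-case expected fraction of non-*k*-anonymous buckets is, up to absolute constant factors,

$$\min\left\{1,\ (kr)^{1/d},\ kr\binom{H-1}{d-1}\right\}.$$

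With $m$ buckets per sketch, the expected number of matching patients whom any attacker can name with a fixed confidence is at most $(2e+o(1))\,mHr^{1/d}/d$, as $r\to0$ and then $d\to\infty$. The constant $2e$ is optimal. On suitable large networks, every accurate mergeable sketch leaks at a rate of at least order $r^{1/d}$. Passing a running HLL sketch from hospital to hospital reduces the number named to $O(mHr)$ without changing the estimate.

## 1 Introduction

Adding up the patient counts reported by several hospitals overstates the size of a cohort, because many patients are treated in more than one place. Yu and Weber (2020) proposed that each hospital send a HyperLogLog sketch (Flajolet *et al.*, 2007) instead. Each bucket of the sketch is hidden among the background patients whose hashes could have produced its value. Tao *et al.* (2021) computed the expected number of buckets that have fewer than $k$ such patients. They found that the fraction of these buckets depends mainly on the prevalence $r$ of the query, and concluded that sketches are best suited to rare conditions.

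That calculation concerns a single hospital. Yet the protocol is only needed when hospitals share patients, and it gives every sketch to the same party. Suppose that a patient has a rare hash value and appears to provide cover for a bucket at one hospital. If the same bucket is lower at her other hospital, she cannot match the query, and she provides no cover. The patients who provide cover in vulnerable buckets have rare hash values, so they are the easiest to eliminate.

It is well known that *k*-anonymity can fail under composition (Ganta *et al.*, 2008), and that the set of sites a person visits, called her *trail*, can identify her (Malin *et al.*, 2003). Liu and Li (2026) study a related cross-site threshold for locally differentially private releases. For sketches, Desfontaines *et al.* (2019) proved that accuracy is incompatible with a worst-case privacy guarantee, while positive results use a secret hash (Dickens *et al.*, 2022) or added noise (Hehir *et al.*, 2023). To our knowledge, the loss from comparing HLL sketches of overlapping populations has not been quantified.

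The closest mathematics is in group testing. A bucket is a test that returns a maximum, as in tropical group testing (Paligadu *et al.*, 2023; Wang *et al.*, 2023). When each item joins at most $d$ binary tests, the exponent $1/d$ governs the number of tests needed to recover *all* defective items (Gandikota *et al.*, 2019). The counting bound of Tan and Scarlett (2020) also contains the factor $e$. Those bounds do not answer our question. A sketch is usually far too small to reveal the whole query set, and the attacker is content to name a few patients of its choice. Moreover, hospitals of different sizes expose patients at different hash values, and a separate bound for each value would grow with the population.

In this article, we bound this selective disclosure for all networks, with no dependence on hospital sizes, and we give matching constructions. The main proof removes the named patients from the query set and counts the ways to restore them. This style of encoding comes from Alweiss *et al.* (2021) and Park and Pham (2024). We combine it with an exchange of hash levels that lets a single encoding serve every level at once.

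## 2 Materials and methods

### 2.1 Setting and summary

A *network* consists of finite background populations $A_1,\dots,A_H$ with union $A$. The trail of a patient is $\tau(x)=\{h:x\in A_h\}$. The network has *overlap at most $d$* if $|\tau(x)|\le d$ for all $x$.

Each patient belongs to the query set $B$ independently with probability $r\in(0,1)$. We write $b_x$ for the indicator of $x\in B$, and $\rho=r/(1-r)$. Tao *et al.* instead fix $B$ with $|B|/|A|=r$. In a network that ratio is not enough, since $B$ might consist of exactly the patients with unusual trails.

The attacker knows the backgrounds and the hash function, and sees every hospital's sketch of one query. We first bound the number of patients it can name (Theorem 2.2). We then determine the worst-case *k*-anonymity (Theorem 2.4) and the sharp constant in the first bound (Theorem 2.5). Section 3 gives explicit attacks and a defense.

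### 2.2 Joint *k*-anonymity and HLL

#### 2.2.1 High-level overview

Call a hash value high if a given bucket reaches it with some small probability $\theta$. A hospital has about $\theta/r$ background patients with high values in that bucket. Viewed alone, the bucket is safe once $\theta/r$ exceeds $k$.

Now let each of those patients attend $d-1$ further hospitals. A non-matching patient survives the comparison only if all of them also report high values. This leaves about $\theta^d/r$ patients, so the boundary moves from $\theta\approx kr$ to $\theta\approx(kr)^{1/d}$. The main task is to show that no pattern of overlaps and no method of inference does substantially more damage.

#### 2.2.2 Formal description

The hash gives each patient a uniform bucket $p(x)\in\{1,\dots,m\}$ and a *level* $L_x$, with $P(L_x=\ell)=2^{-\ell-1}$ for $\ell\ge0$. All these variables are independent of each other and of $B$. Hospital $h$ reports the *registers*

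$$M_{h,i}=\max\{L_x:x\in B\cap A_h,\ p(x)=i\},$$

where the maximum of the empty set is $-1$.

Call $x$ a *candidate* if $L_x\le M_{g,p(x)}$ for every $g\in\tau(x)$. The *joint collision set* of a bucket is

$$C_{h,i}=\{x\in A_h:\ x\text{ is a candidate},\ p(x)=i,\ L_x=M_{h,i}\}.$$

The set of all candidates has the same sketches as $B$, and it contains every set with those sketches. Thus $C_{h,i}$ consists of exactly the patients who attain $M_{h,i}$ in some query set consistent with the observations. For $H=1$ it is the collision set of Tao *et al.*

For an integer $k\ge2$, the expected fraction of non-*k*-anonymous buckets is

$$F_k=\frac1{mH}\,\mathbb E\,\big|\{(h,i):0<|C_{h,i}|<k\}\big|.$$

To cover statistical inference as well as elimination, let $\pi_x$ be the probability that $x\in B$, given the hash and all registers. For $0<t\le1$, the expected number of matching patients who can be named with confidence at least $t$ is

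$$N(t)=\mathbb E\,|\{x\in B:\pi_x\ge t\}|=\sum_x\mathbb E\big[\pi_x\mathbf 1(\pi_x\ge t)\big].$$

### 2.3 Guessing from counts without levels

We begin with a game that has no hash function. A player is told how many patients match at each hospital. The patients are then revealed one at a time, and the player may name each one just before she is revealed.

**Lemma 2.1.** *Let $v_1,\dots,v_n\in\{0,1\}^H$ each have at most $d$ ones. Let $b_1,\dots,b_n$ be independent Bernoulli$(r)$ variables, and put $V=\sum_jb_jv_j$. Suppose that each $a_j\in\{0,1\}$ is a function of $V,b_1,\dots,b_{j-1}$. If $t>0$ and $z=e(e\rho/t)^{1/d}<1$, then*

$$\sum_j\mathbb E\big[a_j\big((d+1)b_j-t\big)\big]\le H\ln\frac1{1-z}.$$

*Proof.* For an outcome $b$, define

$$s=\sum_ja_jb_j,\qquad q=\sum_ja_j,\qquad c_j=(1-a_j)b_j,\qquad U=\sum_ja_jb_jv_j.$$

The vector $c$ is $b$ with $s$ ones erased, so $P(b)=\rho^sP(c)$, where $P$ is the product Bernoulli law. The coordinate sum of $U$ satisfies $|U|\le ds$. Since $tz^d=e^{d+1}\rho$, we obtain

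$$\mathbb E\,\frac{e^{(d+1)s}}{(1+t)^q}\le\sum_cP(c)\sum_{U\in\mathbb Z_{\ge0}^H}z^{|U|}\sum_{b\mapsto(c,U)}\frac{t^s}{(1+t)^q}.\tag{1}$$

Fix $(c,U)$. This pair determines $V=U+\sum_jc_jv_j$. Generate a random vector one coordinate at a time, computing $a_j$ from $V$ and the coordinates already generated. If $a_j=0$, use $c_j$ as the next coordinate. Otherwise use $1$ with probability $t/(1+t)$, and $0$ with the remaining probability.

Every $b$ that maps to $(c,U)$ is generated with probability exactly $t^s(1+t)^{-q}$. The innermost sum in (1) is therefore at most $1$, and (1) is at most $(1-z)^{-H}$. Jensen's inequality and $\ln(1+t)\le t$ finish the proof. □

### 2.4 Expected number of patients who can be named

Put $\varphi_d(\pi)=\max\{(d+1)\pi-t,\,0\}$. This function is convex, and $\varphi_d(\pi)\ge d\pi$ when $\pi\ge t$.

**Theorem 2.2.** *In every network with overlap at most $d$, if $z=e(e\rho/t)^{1/d}<1$, then*

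$$d\,N(t)\le\sum_x\mathbb E\,\varphi_d(\pi_x)\le 2mH\ln\frac1{1-z}.$$

*Proof.* The first inequality follows from the definition of $N(t)$. For the second, condition on the bucket assignment and consider the patients in one bucket.

Let $v_x$ be the indicator vector of $\tau(x)$. For a fixed set $Q$ of patients and $x\in Q$, define

$$V(Q)=\sum_{y\in Q}b_yv_y,\qquad \pi_x^Q=P\big(b_x=1\mid V(Q)\big),\qquad\psi(x,Q)=\mathbb E\,\varphi_d(\pi_x^Q).$$

Thus $\psi(x,Q)$ is a deterministic function of $x$ and $Q$. Let $Q_\ell$ and $Q_{\ge\ell}$ be the patients of the bucket with level exactly $\ell$ and at least $\ell$, respectively.

Give the attacker the vectors $V(Q_\ell)$ for all levels and buckets. These determine the registers, and they are independent given the hash. By conditional Jensen, the bucket contributes at most

$$\mathbb E\sum_{\ell\ge0}\sum_{x\in Q_\ell}\psi(x,Q_\ell).\tag{2}$$

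We next exchange single levels for nested sets. The sets $Q_\ell$ and $Q_{\ge\ell+1}$ have the same distribution, because each contains every patient of the bucket independently with probability $2^{-\ell-1}$. Also, given $Q_{\ge\ell}$, each of its members lies in $Q_\ell$ with probability $1/2$. Hence (2) equals

$$\mathbb E\sum_{\ell\ge1}\sum_{x\in Q_{\ge\ell}}\psi(x,Q_{\ge\ell})
=2\,\mathbb E\sum_{\ell\ge1}\sum_{x\in Q_\ell}\psi(x,Q_{\ge\ell})
\le2\,\mathbb E\sum_x\psi(x,Q_{\ge L_x}).\tag{3}$$

Now fix the levels, and order the patients by nondecreasing level. The vector $V(Q_{\ge L_x})$ equals the total $V(Q_{\ge0})$ minus the contributions of patients with lower levels, all of whom precede $x$. Therefore

$$a_x=\mathbf 1\big((d+1)\pi_x^{Q_{\ge L_x}}>t\big)$$

is an admissible rule in Lemma 2.1. Conditioning on $V(Q_{\ge L_x})$ shows that

$$\mathbb E\big[a_x((d+1)b_x-t)\big]=\psi(x,Q_{\ge L_x}).$$

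By the lemma, the last sum in (3) is at most $H\ln(1/(1-z))$ for every assignment of levels. Summing over the $m$ buckets proves the theorem. □

The proof shows that the bound still holds if hospitals disclose their exact counts in every bucket at every level. It also gives a second bound, which is better when there are few trails.

**Corollary 2.3.** *In any network, if $z_1=e^2\rho/t<1$, the patients with any one trail contribute at most $2m\ln(1/(1-z_1))$ to $N(t)$.*

*Proof.* Give the attacker a separate sketch for each class of patients with a common trail. These determine the actual sketches, so $\mathbb E\,\varphi_1(\pi_x)$ can only increase. The classes are independent, so we may apply Theorem 2.2 to each class with $H=d=1$. □

### 2.5 Expected fraction of non-*k*-anonymous buckets

**Theorem 2.4.** *Let $k\ge2$, $m\ge1$, $0<r<1$ and $H\ge3d$, and put*

$$\Lambda=\min\left\{1,\ (kr)^{1/d},\ kr\binom{H-1}{d-1}\right\}.$$

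*Taking the supremum over networks of $H$ hospitals with overlap at most $d$,*

$$\frac{\Lambda}{60}\le\sup F_k\le480\,\Lambda.$$

*Proof.* **Upper bound.** If $r>1/2$, then $\Lambda=1$, so assume $r\le1/2$. Set $t=1/(2k)$.

Every nonempty $C_{h,i}$ contains a member of $B$, so $\sum_{x\in C_{h,i}}\pi_x\ge1$. If $|C_{h,i}|<k$, the terms below $t$ contribute at most $1/2$ to this sum. A patient lies in at most $|\tau(x)|$ collision sets. Consequently

$$mHF_k\le2\sum_x|\tau(x)|\,\mathbb E\big[\pi_x\mathbf 1(\pi_x\ge t)\big].\tag{4}$$

If $z\le1/2$, Theorem 2.2 and (4) give $F_k\le4\ln(1/(1-z))\le8z$. If $z>1/2$, the bound $F_k\le8z$ is trivial. Since $\rho\le2r$, we have $z\le4e^2(kr)^{1/d}$, and hence $F_k\le240(kr)^{1/d}$.

The sizes of all possible trails add up to $HD$, where $D=\sum_{j<d}\binom{H-1}j$. Applying Corollary 2.3 to (4) in the same way gives $F_k\le8Dz_1\le240\,krD$. For $H\ge3d$, each term of $D$ is at most half the next, so $D\le2\binom{H-1}{d-1}$. Together with $F_k\le1$, this proves the upper bound.

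**Lower bound.** Choose an integer $J$ with $d\le J\le H$. Form $\lfloor H/J\rfloor$ disjoint groups of $J$ hospitals. They cover at least half the network, and the remaining hospitals share no patients. Put

$$w=\frac14\min\left\{k,\ \frac1{r\binom Jd}\right\},\qquad\lambda=rw\binom Jd\le\frac14.$$

For each $d$-subset of each group, create $\lceil wm2^{\ell+1}\rceil$ patients with that trail, and let $\ell\to\infty$. Fix a bucket. For each trail, the numbers of matching and non-matching patients at level $\ell$ converge to independent Poisson variables with means $rw$ and $(1-r)w$. The same holds, independently, for the numbers above level $\ell$.

With limiting probability $\lambda e^{-2\lambda}$, a given group has exactly one matching patient at level $\ell$ and none higher. Only her $d$ hospitals then report $\ell$. In each of them, the joint collision set consists of her and the non-matching patients at level $\ell$ with exactly her trail. By Markov's inequality, there are at least $k-1$ of the latter with probability at most $w/(k-1)\le1/2$. Therefore

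$$\sup F_k\ge\frac12\cdot\frac dJ\cdot\frac{\lambda e^{-2\lambda}}2\ge\frac{e^{-1/2}}{16}\min\left\{kr\binom{J-1}{d-1},\ \frac dJ\right\}.\tag{5}$$

If $kr\binom Hd\le1$, take $J=H$. The minimum in (5) is then $kr\binom{H-1}{d-1}\ge\Lambda$.

Otherwise take the least $J$ with $kr\binom Jd>1$, so that the minimum is $d/J$. If $J=d$, this equals $1$. If $J>d$, then

$$\left(\frac{J-1}d\right)^d\le\binom{J-1}d\le\frac1{kr},$$

which gives $d/J\ge(kr)^{1/d}/2$. In all cases the minimum is at least $\Lambda/2$, and $e^{-1/2}/32>1/60$. □

### 2.6 The leading constant

The attacker may also test which combinations of candidates explain the registers. For large $d$, this attains the constant in Theorem 2.2.

**Theorem 2.5.** *Fix $m$ and $0<t<1$. Let $R(d,r)$ be the supremum of $dN(t)/(mHr^{1/d})$ over all $H$ and all networks with overlap at most $d$. Then*

$$\lim_{d\to\infty}\liminf_{r\to0}R(d,r)=\lim_{d\to\infty}\limsup_{r\to0}R(d,r)=2e.$$

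*Proof.* Theorem 2.2 gives $\limsup_{r\to0}R(d,r)\le2e(e/t)^{1/d}$.

For the lower bound, fix $0<\delta<1$ and an integer $s\ge1$. Use the preceding construction with a single group and

$$J=H=\left\lceil\frac{(1+\delta)^2sd}{e\,r^{1/d}}\right\rceil,\qquad w=\frac{s}{r\binom Hd}.$$

As $\ell\to\infty$, the patients of a bucket with level at least $\ell$ converge in total variation to the following model. There are Poisson$(s2^{-u})$ matching patients at level $\ell+u$, with independent uniform trails. Their total number $Z$ is Poisson$(2s)$. Independently, each trail has a Poisson number of non-matching patients at each of these levels, with mean at most $w$.

For $u\ge0$, let $W_u$ be the set of hospitals whose register is $\ell+u$. If there is exactly one set of patients at that level whose trails partition $W_u$, the attacker names them. This produces exactly the $Z$ matching patients, unless one of three events occurs.

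1. More than $(1+\delta)s$ matching patients lie at level $\ell$, or more than $(1+\delta)s$ lie above it. The probability tends to zero as $s\to\infty$, uniformly in $d$ and $r$.
2. The first event fails, but two of the $Z\le4s$ trails intersect. The probability is at most $(4sd)^2/H$, which tends to zero as $r\to0$.
3. The first two events fail, but some $W_u$ has a second partition.

For the third event, condition on the matching patients, and suppose that the level contains $i\le(1+\delta)s$ of them. A second partition replaces some $j\ge1$ of these by non-matching patients. The expected number of such replacements is at most

$$\binom ij j^{jd}w^j\le q^j,\qquad\text{where } q=((1+\delta)s)^{d+1}w.$$

As $r\to0$,

$$q\to s^2(1+\delta)^{1-d}\,d!\,(e/d)^d,$$

and this tends to zero as $d\to\infty$ by Stirling's formula. At most $4s$ levels are involved, so the third event has probability at most $4sq/(1-q)$ once $q<1$.

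Thus the failure probability $\eta$ tends to zero if we let $\ell\to\infty$, $r\to0$, $d\to\infty$ and $s\to\infty$, in that order. By Markov's inequality, the posterior probability that the list is correct is below $t$ with probability at most $\eta/(1-t)$. Outside an event of probability $\eta'=\eta+\eta/(1-t)$, all $Z$ patients therefore have $\pi_x\ge t$.

Since $\mathbb EZ^2\le6s^2$, Cauchy–Schwarz bounds their expected contribution below by $2s-s\sqrt{6\eta'}$ per bucket. Substituting the value of $H$ gives the limiting lower bound $2e/(1+\delta)^2$. Finally let $\delta\to0$. □

## 3 Algorithms

### 3.1 A threshold attack on networks with small intersections

Patients who attend only one hospital cannot be eliminated by comparison, so they may keep the collision sets large. They need not protect anyone else. The following attack works however many of them there are, provided that intersections are small. Let $\mathrm{Bell}(d)$ be the number of partitions of a $d$-element set.

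**Proposition 3.1.** *Let $0<\theta\le1$ and $rn\ge\theta m$. Suppose that, for $1\le j\le d$, any $j$ hospitals have at most $n\theta^{j-1}$ patients in common. Let $A^*$ be the set of patients who attend exactly $d$ hospitals. An attacker can produce a list whose expected numbers of matching and non-matching patients, $T_+$ and $T_-$, satisfy*

$$T_+\ge\frac{\theta m|A^*|}{2n},\qquad T_-\le\frac{\mathrm{Bell}(d)\,\theta^d}{r}\,T_+.$$

*Proof.* Choose an integer $\ell\ge0$ with $\theta/2<rn2^{-\ell}/m\le\theta$. List $x\in A^*$ if $L_x\ge\ell$ and $M_{g,p(x)}\ge\ell$ for all $g\in\tau(x)$. Every matching patient in $A^*$ with $L_x\ge\ell$ is listed, so $T_+=r2^{-\ell}|A^*|$. This gives the first bound.

If a non-matching $x$ is listed, then $\tau(x)$ has a partition whose blocks lie in the trails of distinct matching patients, each in her bucket with level at least $\ell$. For a block of size $j$, the expected number of such patients is at most $\theta^j$. By independence, each partition is realized with probability at most $\theta^d$. Hence $T_-\le2^{-\ell}|A^*|\,\mathrm{Bell}(d)\,\theta^d$. □

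Taking $\theta=(\alpha r/\mathrm{Bell}(d))^{1/d}$ makes $T_-\le\alpha T_+$. If the hypotheses hold for this $\theta$ and $|A^*|$ is of order $nH/d$, the attack names order $mHr^{1/d}$ patients, for fixed $d$ and $\alpha$.

### 3.2 An attack on every mergeable sketch

We next ask whether another sketch could avoid the exponent $1/d$. Let patients have independent hash values with a law $\mu$ that is positive on a countable set $\Omega$. A *mergeable sketch* is a map $S$ on finite subsets of $\Omega$ such that $S(X)$ and $S(Y)$ determine $S(X\cup Y)$. It is *$\varepsilon$-accurate* if some estimator, applied to the sketch of $j$ patients, is within $\varepsilon j$ of $j$ with probability at least $2/3$, for all sufficiently large $j$.

Say that $X$ *absorbs* $\omega$ if $S(X\cup\{\omega\})=S(X)$. The attacker can test this from $S(X)$. By mergeability, every superset of $X$ then absorbs $\omega$. Desfontaines *et al.* (2019) used this test, together with the observation that an accurate sketch cannot absorb too much. We need the following form of their observation.

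**Lemma 3.2.** *Let $P_j$ be the $\mu$-measure of the values not absorbed by the hashes of $j$ patients. If the sketch is $\varepsilon$-accurate with $\varepsilon\le1/6$, then $\mathbb EP_j\ge1/(450\varepsilon^2j)$ for all large $j$.*

*Proof.* Put $\Delta=\lfloor5\varepsilon j\rfloor$. For large $j$, the accuracy intervals around $2j$ and $2j+\Delta$ are disjoint. The sketches at these two sizes therefore have total variation distance at least $1/3$.

Condition on the first $j$ hashes, and write $P=P_j$. Later values that they absorb can be discarded. Given their number, the remaining values have the same law in both cases. The conditional distance is thus at most the distance between $\mathrm{Bin}(j,P)$ and $\mathrm{Bin}(j+\Delta,P)$.

By unimodality, the distance between $\mathrm{Bin}(a,P)$ and $\mathrm{Bin}(a+1,P)$ is $P$ times the largest atom of $\mathrm{Bin}(a,P)$. That atom is at most $(aP(1-P))^{-1/2}$. For $P\le1/2$, the conditional distance is therefore at most $5\varepsilon\sqrt{2jP}$. For $P>1/2$ and large $j$, this bound is trivial. Jensen's inequality gives $1/3\le5\varepsilon\sqrt{2j\,\mathbb EP_j}$. □

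Call a network *$(n,d)$-linear* if every hospital has $n$ patients, every patient attends exactly $d$ hospitals, and no two hospitals share more than one patient. The axis-parallel lines in $\{1,\dots,n\}^d$ are an example.

**Theorem 3.3.** *Fix an $\varepsilon$-accurate mergeable sketch with $\varepsilon\le1/6$, an integer $d\ge2$, and $r,\theta\in(0,1)$. There are arbitrarily large $n$ such that, in every $(n,d)$-linear network using this sketch, an attacker can produce a list with*

$$T_+\ge\frac{\theta H}{2000\,d\,\varepsilon^2},\qquad T_-\le\frac{\theta^d}{r}\,T_+.$$

*Proof.* Let $f_n(\omega)$ be the probability that $\omega$ is not absorbed by the hashes of the matching patients in a population of size $n$. This is nonincreasing in $n$, tends to zero, and satisfies $f_{n+n'}\le f_nf_{n'}$. Let $\nu(\omega)$ be the least $n\ge1$ with $f_n(\omega)<1-\theta$.

For $n\ge2$, list a patient with hash $\omega$ if $\nu(\omega)\ge n$ and all her hospitals absorb $\omega$. A matching patient always passes the absorption tests. For a non-matching patient, the $d$ tests involve disjoint sets of other patients. Given $\omega$ with $\nu(\omega)\ge n$, they are independent, and each is passed with probability $1-f_{n-1}(\omega)\le\theta$. Thus

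$$T_+=\frac Hd\,rn\,\mu\{\nu\ge n\},\qquad T_-\le\frac{\theta^d}r\,T_+.$$

Suppose that $rn\,\mu\{\nu\ge n\}\le K$ for all $n\ge n_0$. Then $\mu\{\nu>y\}\le K/(ry)$ for all real $y\ge n_0$. Submultiplicativity gives

$$f_n\le(1-\theta)^{\lfloor n/\nu\rfloor}=\sum_{j\ge0}\theta(1-\theta)^j\,\mathbf 1\left(\nu>\frac n{j+1}\right).$$

Integrate, treating the terms with $j+1>n/n_0$ separately. This yields

$$\int f_n\,d\mu\le\frac K{\theta rn}+(1-\theta)^{\lfloor n/n_0\rfloor}.$$

On the other hand, at most $\lceil2rn\rceil$ of the $n$ patients match with probability at least $1/2$. Hence $\int f_n\,d\mu\ge\frac12\mathbb EP_{\lceil2rn\rceil}$. Letting $n\to\infty$ and applying Lemma 3.2 gives $K\ge\theta/(1800\varepsilon^2)$. So the supposition fails for $K=\theta/(2000\varepsilon^2)$ and every $n_0$. □

With $\theta=(\alpha r)^{1/d}$, this matches the dependence on $r$ in Theorem 2.2. It also matches the dependence on accuracy, since HLL has $m$ of order $\varepsilon^{-2}$.

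### 3.3 A relay that restores linear risk

Although changing the sketch cannot remove the effect, changing the messages can. Fix a public order of the hospitals. Each hospital merges its own HLL sketch into the one received from its predecessor, and forwards only the result. The final sketch is exactly the one that the central party would otherwise have computed.

**Proposition 3.4.** *Suppose that the attacker's observations are the $H$ messages of the relay. In every network, whatever its overlap, if $e^2\rho/t<1$, then*

$$N(t)\le2mH\ln\frac1{1-e^2\rho/t}.$$

*Proof.* The messages are the sketches of a network with backgrounds $A_1\cup\dots\cup A_h$, for $1\le h\le H$. In that network, a patient's trail is determined by the first hospital she attends. There are at most $H$ trails, so Corollary 2.3 applies at most $H$ times. □

For fixed $t$ and small $r$, this is $O(mHr)$, as if the hospitals shared no patients. The cost is $H$ sequential steps.

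## 4 Results

To show the size of the effect without a worst-case construction, we evaluate $F_k$ when patients choose their hospitals at random.

**Proposition 4.1.** *Fix $m,d,k,r$, and give the patients independent uniformly random trails of size $d$. Let $H\to\infty$ with $rd|A|/(mH)\to\beta\in(0,\infty)$. Put*

$$\lambda_\ell=\beta2^{-\ell-1},\qquad\xi_\ell=\frac{\lambda_\ell}\rho\left(1-e^{-2\lambda_\ell}\right)^{d-1}.$$

*Then $F_k$, averaged over the trails, converges to*

$$\sum_{\ell\ge0}e^{-2\lambda_\ell}\sum_{i=1}^{k-1}\frac{\lambda_\ell^i}{i!}\,P\big(\mathrm{Poisson}(\xi_\ell)\le k-1-i\big).\tag{6}$$

*Proof.* Fix a hospital and a bucket. Its numbers of matching and non-matching patients at level $\ell$ converge to independent Poisson variables with means $\lambda_\ell$ and $\lambda_\ell/\rho$. Since $\sum_{j>\ell}\lambda_j=\lambda_\ell$, the register equals $\ell$ and is attained by exactly $i\ge1$ matching patients with limiting probability $e^{-2\lambda_\ell}\lambda_\ell^i/i!$.

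The total number of its patients in this bucket is bounded in probability. With probability tending to one, their other hospitals are all distinct, and no further patient attends two of those hospitals. The further patients at those hospitals therefore form independent Poisson samples in the limit. A non-matching patient at level $\ell$ remains a candidate independently with probability $(1-e^{-2\lambda_\ell})^{d-1}$. Poisson thinning gives (6). □

**Table 1.** Percentage of non-10-anonymous buckets, from (6) with $\beta=16$.

| Prevalence $r$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| 0.1 | 71 | 76 | 79 |
| 0.01 | 12 | 28 | 39 |
| 0.001 | 1.3 | 9.9 | 20 |
| 0.0001 | 0.13 | 3.0 | 8.9 |

*Note:* These are evaluations of the limiting formula, not simulations. The column $d=1$ is also what a hospital-by-hospital analysis would report for any $d$.

The first entry agrees with the value of about 71% that Tao *et al.* (2021, Table 2) obtained at $r=0.1$. At that prevalence, overlap changes little. At $r=0.0001$, a second hospital per patient multiplies the risk by more than 20, and three hospitals multiply it by more than 60.

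## 5 Discussion

The discrepancy is largest for rare conditions, where a single sketch looks safest. For $d=2$, Theorem 2.4 gives a worst-case risk of order $\min\{1,\sqrt{kr},(H-1)kr\}$. The risk at each hospital grows with the size of the network, and saturates at around $(kr)^{-1/2}$ hospitals. More generally, keeping the worst-case fraction small in a large network requires $(kr)^{1/d}$ to be small, and not merely $kr$.

The model has limits. The upper bounds concern one query, with patients matching independently at a common rate. The attacks assume knowledge of the hash and of who attends which hospital, so they do not address defenses based on secret randomness. Table 1 assumes many hospitals and exactly $d$ of them per patient, and is not a forecast for a particular network. Theorem 3.3 uses networks with very many hospitals, and measures named patients instead of collision sets.

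The constants in Theorem 2.4 are not optimized. We have determined the leading constant for $N(t)$ only in the limit of large $d$. Its value for $d=2$ remains open.

## 6 Conclusion

Shared patients are the reason to use HLL in a federated query, and they also change its privacy. With independent matching, a known hash and known backgrounds, overlap $d$ raises the worst-case fraction of non-*k*-anonymous buckets in a large network from order $kr$ to order $(kr)^{1/d}$, for $kr\le1$. The same exponent governs the number of patients whom an optimal attacker can name. Relaying a running sketch brings that number back to linear order in the prevalence and returns the same count.
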